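# Sharp Limits on the Order of Accuracy of Gaussian Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the couplings of a Gaussian distribution are multiplied by a small parameter $s$, the marginal densities given by loopy belief propagation (LBP) are within Kullback-Leibler (KL) distance $O(s^6)$ of the true ones. We ask how far cancellation between loops can raise this exponent with $d$ variables. At a single variable of a connected graph with loops, the largest exponent is exactly $4d$ for $d\ge7$. On complete graphs with couplings of comparable magnitudes, an exponent valid at all variables is $O(d^{1/3})$. When $d$ is a large power of two, we attain this order with couplings of asymptotically equal magnitudes. The corresponding optimal KL distance, uniformly in $0\le s\le1$, is $\exp(-\Theta(d^{1/3}))$.

## 1 Introduction

Belief propagation computes marginal distributions by passing messages along the edges of a graph. For a Gaussian distribution on a graph with loops, its means are correct whenever it converges [2], so its accuracy is decided by the variances.

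Nishiyama and Watanabe [1] studied the variances after multiplying the couplings by $s$. They found a variance error $O(s^3)$ and a KL distance $O(s^6)$ on arbitrary graphs. Their solution for a single loop of length $d$ gives the exponents $d$ and $2d$. Walk-sum analysis [3] identifies the error with the closed walks that LBP omits, and for walk-summable models it yields bounds that decay exponentially in the girth [4][5]. More recently, Watanabe [6] described the algebraic curve formed by the fixed points. The girth bounds make no use of cancellation between loops, and on a complete graph they stop at third order. We know of no earlier determination of how much cancellation is possible.

In this paper, we answer this question in two settings. At one variable of a connected graph with loops, the variance error appears by order $2d$, and this is sharp for $d\ge7$. Our main result concerns complete graphs with couplings of comparable magnitudes. There, the least number of variables for which all variance errors can be $O(s^K)$ is $\Theta(K^3)$. We also bound the error on a fixed interval of $s$.

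The exponent 3 comes from equal-weight quadrature. In a line of work begun by Bernstein, Kuijlaars [7] showed that such a quadrature of degree $K$ for the semicircle law needs $\Theta(K^3)$ nodes; see [8][9] for extensions. We borrow from this literature the use of two test polynomials for lower bounds and of topological arguments for existence. Two further difficulties arise here. First, the measure is known only through the LBP equations. Square-root edges are known for related equations [10], but we need an estimate uniform in $d$, even when a few variables dominate the edge. Second, the nodes must be the eigenvalues of a matrix with nearly equal entries in magnitude, and the measure depends on that same matrix.

Section **2** fixes the notation, section **3** states the results, and section **4** concludes. The proofs are in the appendices.

## 2 Belief Propagation

We recall the algorithm in section **2.1** and its description by a tree in section **2.2**. The order of accuracy is defined in section **2.3**.

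### 2.1 Gaussian Belief Propagation

After rescaling the variables, the inverse covariance matrix considered in [1] becomes
$$S(s)=I-sR,$$
where $R=(r_{ij})$ is a real symmetric $d\times d$ matrix with zero diagonal. Its graph has an edge $\{ij\}$ when $r_{ij}\ne0$. We assume that the graph is connected and that $d\ge3$. Starting from zero, LBP iterates
$$\tilde\lambda_{i\to j}=-\frac{s^2r_{ij}^2}{1+\sum_{k\in\mathcal N_i\setminus\{j\}}\tilde\lambda_{k\to i}},\qquad \Lambda_i=1+\sum_{k\in\mathcal N_i}\tilde\lambda_{k\to i},\tag{1}$$
where $\mathcal N_i$ is the set of neighbors of $i$. The true marginal density $p_i$ has variance $u_i=(S(s)^{-1})_{ii}$. The approximate density $\tilde p_i$ has variance $v_i=1/\Lambda_i$. Both have mean zero.

### 2.2 The Computation Tree

Let $\tilde R$ be the lift of $R$ to the universal covering tree of the graph, and let $\rho$ be its operator norm. Splitting $\tilde R$ into its parent-to-child part and the adjoint gives
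$$\max_i\sum_jr_{ij}^2\le\rho^2\le4\max_i\sum_jr_{ij}^2.\tag{2}$$
The iterates of (1) perform exact inference on balls of this tree, and they converge for $s\rho<1$ [2][3]. Let $\mu_i$ be the spectral measure of $R$ at $i$, and $\nu_i$ that of $\tilde R$ at a lift of $i$. Then
$$u_i=\int\frac{d\mu_i(x)}{1-sx},\qquad v_i=\int\frac{d\nu_i(x)}{1-sx}.\tag{3}$$
The moments of $\nu_i$ are sums over closed walks in a tree, so they are polynomials in the squares $r_{jk}^2$. For small $s$, Theorem 4 of [1] states that
$$v_i=1+\sum_j\varphi(s^2r_{ij}^2v_iv_j),\qquad\varphi(t)=\frac{\sqrt{1+4t}-1}{2}.\tag{4}$$

We call $R$ *admissible* if $I-R$ is positive definite and $\rho<1$. Both densities then exist for $0\le s\le1$, and Jensen's inequality gives $u_i,v_i\ge1$.

### 2.3 The Order of Accuracy

Let $\kappa_i$ be the least $k$ for which the $k$-th moments of $\mu_i$ and $\nu_i$ differ, and put $\kappa(R)=\min_i\kappa_i$. These numbers do not change when $R$ is rescaled. The error $u_i-v_i$ has exact order $s^{\kappa_i}$, so
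$$\mathrm{KL}(p_i\|\tilde p_i)=\frac12\Big(\frac{u_i}{v_i}-1-\log\frac{u_i}{v_i}\Big)\tag{5}$$
has exact order $s^{2\kappa_i}$. The expansion in [1] shows that $\kappa(R)\ge3$.

## 3 Main Results

Section **3.1** treats one variable of an arbitrary graph. Sections **3.2** and **3.3** treat all variables of a complete graph.

### 3.1 On Arbitrary Graphs with Loops

**Theorem 1.** *If the graph is connected and has a loop, then $\kappa_i\le2d$ for every $i$. For every $d\ge7$, there is such a model with $\kappa_1=2d$.*

Thus the best possible KL distance at one variable has order $s^{4d}$. A triangle with a path attached gives $\kappa_i=2d-3$ at the end of the path. The extremal models gain the remaining orders by cancellation.

### 3.2 On Complete Graphs: a Lower Bound on the Error

We call $R$ *$L$-uniform* if
$$\frac1{Ld}\le r_{ij}^2\le\frac Ld\qquad\text{for all }i\ne j.$$
Up to rescaling, this says that the magnitudes of any two couplings have ratio at most $L$.

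**Theorem 2.** *For every $L\ge1$, there are constants $C$ and $d_0$ such that every $L$-uniform $R$ with $d\ge d_0$ satisfies*
$$\kappa(R)\le Cd^{1/3}.\tag{6}$$
*If $R$ is also admissible, then*
$$\max_{0\le s\le1}\ \frac1d\sum_i\mathrm{KL}(p_i\|\tilde p_i)\ge\exp(-Cd^{1/3}).\tag{7}$$

Some restriction on $R$ is necessary, since a single loop has $\kappa(R)=d$. The proof also gives (6) for every regular graph of degree at least three with couplings of equal magnitude and arbitrary signs.

### 3.3 On Complete Graphs: Models Attaining the Bound

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $d=2^m$, there is an $R$ with $\|R\|\le2$, $\rho\le2$, and*
$$|r_{ij}|=\frac{1+O(d^{-1/40})}{\sqrt d}\quad(i\ne j),\qquad\kappa(R)\ge cd^{1/3}.$$
*For $0<\alpha<1/2$, the model $\alpha R$ is admissible, and for all $i$ and $0\le s\le1$ it satisfies*
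$$\mathrm{KL}(p_i\|\tilde p_i)\le\frac{2}{(1-2\alpha)^2}\,(2\alpha)^{2cd^{1/3}}.\tag{8}$$

These models have girth three. The matrix $(\alpha|r_{ij}|)$ has spectral radius asymptotic to $\alpha\sqrt d$, so they are far from walk-summable. Combining the theorems gives the following corollary.

**Corollary 1.** *For fixed $L>1$, the least $d\ge3$ admitting an $L$-uniform model with $\kappa(R)\ge K$ is $\Theta(K^3)$. For fixed $L>4$ and $d=2^m\to\infty$,*
$$\inf_R\ \max_{0\le s\le1}\ \max_i\ \mathrm{KL}(p_i\|\tilde p_i)=\exp(-\Theta(d^{1/3})),$$
*where the infimum is over admissible $L$-uniform models.*

For the first statement, we round up to a power of two in Theorem 3, and use Theorem 1 to exclude $d<d_0$. For the second, we choose $1/L<\alpha^2<1/4$.

## 4 Conclusion and Future Works

Cancellation between loops can raise the order of accuracy of LBP far above the girth. On complete graphs with comparable couplings, the limit is of order $d^{1/3}$, and it is set by the edge of the spectrum of the computation tree. Our examples are specially tuned and do not describe typical couplings.

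It remains open whether Theorem 3 holds for all large $d$, or with exactly equal magnitudes. Over all connected graphs with loops, the largest $\kappa(R)$ lies between $d$ and $2d$, and we have not determined it.

## Appendix A. Proof of Theorem 1

**Upper bound.** We use the argument that limits the degree of Gauss quadrature. Let $\chi$ be the characteristic polynomial of $R$, so that $\int\chi^2d\mu_i=0$. The covering tree is infinite, so it has a vertex at distance $d$ from a lift of $i$. The entry of $\chi(\tilde R)$ between these two vertices is the nonzero product of the weights along their path. Hence $\int\chi^2d\nu_i>0$, and $\kappa_i\le2d$.

**A family of models.** Let $J$ be the matrix of the path $1,\dots,d$ with weights $b_1=\dots=b_{d-2}=1$ and $b_{d-1}=\sqrt\tau$, where $\tau$ is near 5. Put $G=(z-J)^{-1}$ and $n=d-5\ge2$.

Conjugate $J$ by a rotation of angle $\varepsilon$ in the coordinates $n$ and $d-1$. This preserves $\mu_1$ and the zero diagonal. It multiplies the four path edges at these vertices by $\cos\varepsilon$, and creates the edges
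$$\{n-1,d-1\},\quad\{n+1,d-1\},\quad\{n,d-2\},\quad\{n,d\}\tag{9}$$
with squared weights $(1,1,1,\tau)\sin^2\varepsilon$. Then add $y_j$ to the weight of $\{j,j+3\}$ for $1\le j\le d-3$. For the resulting model, write
$$E(z)=\int\frac{d(\mu_1-\nu_1)(x)}{z-x}=\sum_ke_kz^{-k-1}.$$
The $e_k$ are analytic in $(\varepsilon,y,\tau)$. They vanish for $k\le2$, and for odd $k$ because the graph is bipartite.

At $\varepsilon=0$, $y=0$, we have $E=\partial_\varepsilon E=0$ and $\partial_{y_j}E=2G_{1j}G_{1,j+3}$. The last series begins with a nonzero multiple of $z^{-2j-3}$. The Jacobian of $(e_4,e_6,\dots,e_{2d-4})$ in $y$ is therefore triangular and invertible. The implicit function theorem gives an analytic $y(\varepsilon,\tau)=O(\varepsilon^2)$ for which these coefficients vanish. It remains to remove $e_{2d-2}$.

**The last coefficient.** Let $D_{j,k}$ be the characteristic polynomial of $J$ restricted to $\{j,\dots,k\}$, with value 1 for the empty set. For $j\le k$,
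$$G_{jk}=b_j\cdots b_{k-1}D_{1,j-1}D_{k+1,d}/D_{1,d}.\tag{10}$$
Put $f=D_{1,d}D_{1,d-2}$, and let $\ell(F)$ be the coefficient of $z^{-1}$ in the expansion of $fF$ at infinity. Since $f$ is monic of degree $2d-2$, our choice of $y$ gives $\ell(E)=e_{2d-2}$.

The eigenvalues of $J$ are simple. Let $\lambda$ be one, with unit eigenvector $w$. The residues of $G_{1d}$ and $G_{dd}$ give $w_1^2D'_{1,d}(\lambda)=\tau/D_{1,d-1}(\lambda)$. Since $\lambda D_{1,d-1}(\lambda)=\tau D_{1,d-2}(\lambda)$, we get $w_1^2f'(\lambda)=\lambda$. Summing residues yields, for every polynomial $q$,
$$\ell(q\,G_{1j}G_{1k})=(Jq(J))_{jk}.\tag{11}$$
In particular, $\ell(\partial_{y_j}E)=0$ at $\varepsilon=0$, $y=0$. So $y$ contributes only $O(\varepsilon^3)$ to $\ell(E)$.

For $j<k$, we have $G_{1k}=G_{1j}G_{jk}/G_{jj}$ by (10). Jacobi's complementary minor identity gives $G_{jj}G_{kk}-G_{jk}^2=G_{jk}D_{j+1,k-1}/(b_j\cdots b_{k-1})$. Hence
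$$G_{1j}^2G_{kk}-G_{1k}^2G_{jj}=\frac{G_{1j}G_{1k}D_{j+1,k-1}}{b_j\cdots b_{k-1}}.$$
By (11), $\ell$ takes the value 1 on this expression, because $zD_{j+1,k-1}$ is monic of degree $k-j$.

Now differentiate $\int(z-x)^{-1}d\nu_1$, at the path $J$, with respect to a squared weight.

- For a path edge, the derivative is $G_{1j}G_{1,j+1}/b_j$, and $\ell$ gives 1.
- A new edge $\{j,k\}$ with $j<k$ attaches copies of the path at $j$ and $k$ in the covering tree. The derivative is $G_{1j}^2G_{kk}+G_{1k}^2G_{jj}$, and $\ell$ gives $1+2\ell(G_{1k}^2G_{jj})$.

The rotation preserves the sum of the squared weights, so the terms 1 cancel. By (10),
$$fG_{1d}^2=O(z^{-2}),\quad fG_{1,d-1}^2=1+O(z^{-2}),\quad fG_{1,d-2}^2=z^2+1-\tau+O(z^{-2}).$$
Also $G_{nn}=z^{-1}+2z^{-3}+\cdots$. So $\ell(G_{1k}^2G_{jj})$ equals $1,1,3-\tau,0$ on the four edges (9), and
$$e_{2d-2}=\varepsilon^2\big(2(\tau-5)+O(\varepsilon)\big).$$
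For small $\varepsilon\ne0$, this vanishes at some $\tau$ near 5, and then $\kappa_1\ge2d$. The graph contains the path and the edge $\{n,d\}$, so it is connected and has a loop. Hence $\kappa_1=2d$. ∎

## Appendix B. Proof of Theorem 2

In this appendix, $d$ is large in terms of $L$. All constants, including those in $\lesssim$ and $\asymp$, depend only on $L$. Put $\mu=d^{-1}\sum_i\mu_i$ and $\nu=d^{-1}\sum_i\nu_i$. The measure $\mu$ gives mass $1/d$ to each eigenvalue of $R$, counted with multiplicity. The spectrum of $\tilde R$ is symmetric, so $\rho\in\operatorname{supp}\nu$. By (2), $\rho\asymp1$. For $z=\rho+h$ with $0<h\le1$, define
$$I_k(h)=\int(z-x)^{-k}d\nu(x).$$

**Lemma 1.** *For $0<h\le d^{-2/3}$, we have $I_2\lesssim h^{-1/2}$ and $I_2\lesssim hI_3$.*

*Proof.* Since $\nu$ depends only on $a_{ij}=r_{ij}^2$, we may take all weights positive. Then $\Gamma=(z-\tilde R)^{-1}$ has nonnegative entries. Let $G_i$ be its diagonal entry at a lift of $i$, and $G_{i\to j}$ the same entry after deleting the branch towards $j$. Schur complements give
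$$G_i^{-1}=z-\sum_ka_{ik}G_{k\to i},\qquad G_{i\to j}^{-1}=z-\sum_{k\ne j}a_{ik}G_{k\to i}.\tag{12}$$
In particular, $1/z\le G_{i\to j}\le G_i$. Writing $P=-dG/dz$, we obtain
$$P_i=G_i^2W_i,\qquad P_{i\to j}=G_{i\to j}^2W_{i\to j},\tag{13}$$
where $W_i=1+\sum_ka_{ik}P_{k\to i}$ and $W_{i\to j}=W_i-a_{ij}P_{j\to i}$.

*Step 1: $W_{i\to j}\asymp W_i\asymp I_2$.* Let $\bar P$ be the average of $P_{i\to j}$ over all directed edges. We have $P_{k\to i}\gtrsim W_{k\to i}$ and $W_{i\to j}\gtrsim d^{-1}\sum_{k\ne i,j}P_{k\to i}$. Iterating gives
$$W_{i\to j}\gtrsim d^{-4}\sum P_{k_4\to k_3},$$
where the sum is over nonbacktracking walks $j,i,k_1,k_2,k_3,k_4$. Every directed edge occurs at least $(d-4)(d-5)$ times. Hence $W_{i\to j}\gtrsim\bar P$, and averaging (13) gives $\sum_{i\ne j}G_{i\to j}^2\lesssim d^2$.

Fix $i$. We also have $\sum_ja_{ij}G_{j\to i}<z$ and $\sum_ja_{ij}P_{j\to i}<W_i$. By Markov's inequality, at least $d/2$ indices $j$ satisfy all of
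$$G_{i\to j}\lesssim\sqrt d,\qquad a_{ij}G_{j\to i}\lesssim1/d,\qquad W_{i\to j}\ge W_i/2.$$
For these indices, $G_{i\to j}/G_i=1-a_{ij}G_{i\to j}G_{j\to i}\ge1/2$, so $P_{i\to j}\ge P_i/8$. Thus $\bar P\gtrsim d^{-1}\sum_iP_i=I_2$. Conversely, $P_{k\to i}\le P_k$ gives $W_i\le1+LI_2\lesssim I_2$.

*Step 2: $I_3\asymp MI_2^3$, where $M=d^{-1}\sum_iG_i^3$.* The deck group acts freely on the tree and transitively on the lifts of each vertex. Therefore $d\,I_3$ is the sum of $\Gamma_{xy}\Gamma_{yw}\Gamma_{wx}$ over the orbits of ordered triples of vertices. Let $o$ be the median of a triple, and suppose that it lies over $i$. Since $\Gamma_{xy}=\Gamma_{xo}\Gamma_{oy}/G_i$, and likewise for the other pairs, the summand is
$$G_i^{-3}\,\Gamma_{ox}^2\Gamma_{oy}^2\Gamma_{ow}^2.$$
Choose the representative of each orbit so that its median is a fixed lift of $i$. We have $\sum_x\Gamma_{ox}^2=P_i$. The branch towards $k$ contributes $G_i^2a_{ik}P_{k\to i}$ to this sum, which is $\gtrsim P_i/d$ by Step 1. Every triple in three distinct branches has median $o$. So the triples with median $o$ contribute $\asymp(P_i/G_i)^3\asymp G_i^3I_2^3$.

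*Step 3: $I_2\to\infty$ as $h\to0$.* Otherwise all the $G$'s and $P$'s, being monotone, have finite positive limits at $z=\rho$. Let $B\ge0$ be the Jacobian there of the fixed-point map for $(G_{i\to j})$ given by (12). By (13), the positive vector $P=(P_{i\to j})$ satisfies $BP<P$ entrywise. So $B$ has spectral radius less than one. The implicit function theorem extends the $G_{i\to j}$, and then the $G_i$, as real analytic functions through $\rho$. By Stieltjes inversion, $\rho\notin\operatorname{supp}\nu$, a contradiction.

*Step 4.* We have $(I_2^{-2})'=4I_3/I_2^3\asymp M$, and $M\gtrsim1$ is decreasing in $h$. By Step 3,
$$I_2(h)^{-2}\asymp\int_0^hM(t)\,dt\ge hM(h).\tag{14}$$
This proves the first inequality. It also gives
$$-(\log G_i)'=G_iW_i\lesssim(dM)^{1/3}(hM)^{-1/2}\lesssim d^{1/3}h^{-1/2}.$$
Integrating, we find $M(t)\lesssim M(h)$ for $0<t<h\le d^{-2/3}$. Then (14) gives $hMI_2^2\gtrsim1$, and Step 2 gives $hI_3\gtrsim I_2$. ∎

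**Proof of (6).** Put $h=\varepsilon d^{-2/3}$, with a constant $\varepsilon\le1$ to be chosen, and let $n=\lceil\sqrt{\rho/h}\,\rceil$. The Chebyshev polynomial $T_n$ satisfies $T_n(z/\rho)\ge1+n^2h/\rho\ge2$. Hence the polynomial
$$q(x)=\frac{1-T_n(x/\rho)/T_n(z/\rho)}{z-x}$$
satisfies $1/2\le(z-x)q(x)\le3/2$ on $[-\rho,\rho]$. It is nondecreasing on $[\rho,\infty)$, because $T_n$ is convex on $[1,\infty)$.

Lemma 1 and the Cauchy-Schwarz inequality give $hI_4\ge hI_3^2/I_2\gtrsim I_3\gtrsim1$. So there is a constant $A\ge1$, independent of $\varepsilon$, such that $f=(x-z+Ah)q^4$ satisfies
$$\int f\,d\nu\ge\frac{AhI_4-81I_3}{16}\ge1.$$
If every eigenvalue of $R$ is at most $z-Ah$, then $\int f\,d\mu\le0$. Otherwise, $q\ge1/(2Ah)$ at some eigenvalue, and
$$\int q^2d\mu\ge\frac1{4A^2h^2d}=\frac{h^{-1/2}}{4A^2\varepsilon^{3/2}},\qquad\int q^2d\nu\le\frac94I_2\lesssim h^{-1/2}.$$
We fix $\varepsilon$ so small that these two integrals differ by at least 1.

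In either case, a polynomial of degree at most $4n$ has integrals against $\mu$ and $\nu$ that differ by at least 1. Its coefficients have absolute sum $e^{O(n)}$, since $\rho,z\asymp1$. Thus
$$\Big|\int x^k\,d(\mu-\nu)\Big|\ge\exp(-Cd^{1/3})\quad\text{for some }k\le Cd^{1/3},\tag{15}$$
which proves (6).

This argument used only Lemma 1 and $\rho\asymp1$. For a $\Delta$-regular graph with $\Delta\ge3$ and weights $\pm(\Delta-1)^{-1/2}$, the measure $\nu$ is the Kesten-McKay law. Its density relative to the semicircle law on $[-2,2]$ is $\Delta(\Delta-1)/(\Delta^2-(\Delta-1)x^2)\in[2/3,6]$. Hence $I_2\asymp h^{-1/2}$ and $I_3\asymp h^{-3/2}$, and (6) holds for these graphs too.

**Proof of (7).** Put $F(s)=d^{-1}\sum_i(u_i-v_i)$ and $\eta=\max_{[0,1/2]}|F|$. On this interval, $u_i,v_i\in[1,2]$. By (5), the left side of (7) is $\gtrsim\eta^2$.

Let $s_0\in\{0,1/4\}$, and suppose that $F$ is analytic with $|F|\le4$ on $|s-s_0|<1/8$. Apply the two-constants theorem to this disc slit along $[s_0,s_0+1/16]$. It gives $|F|\le4\eta^\omega$ on $|s-s_0|\le1/16$, for an absolute $\omega>0$. The $k$-th Taylor coefficient of $F$ at $s_0$ then has modulus at most $4\cdot16^k\eta^\omega$.

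If all eigenvalues of $R$ are at least $-4$, this applies with $s_0=0$. Then (15) gives $\eta\ge\exp(-O(d^{1/3}))$.

Otherwise we take $s_0=1/4$, which is allowed because both measures are supported in $(-\infty,1]$. Every eigenvalue has modulus at most $\sqrt{Ld}$. For even $k$, an eigenvalue below $-4$ shows that the Taylor coefficient satisfies
$$\int\frac{x^k\,d(\mu-\nu)}{(1-x/4)^{k+1}}\ge c\,d^{-3/2}2^k-(4/3)^{k+1}.$$
This exceeds 1 for some even $k=O(\log d)$, so $\eta\ge d^{-O(1)}$. Both cases give (7). ∎

## Appendix C. Proof of Theorem 3

Constants in this appendix are absolute. Let $\sigma$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are $U_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$. We write $\operatorname{dist}$ for the $L^1$ distance between distribution functions.

Index the variables by the field $\mathbb F$ with $d=2^m$ elements, and put $\psi(x)=(-1)^{\operatorname{Tr}x}$. For $\lambda\in\mathbb R^{\mathbb F}$, let $[\lambda]$ be the empirical distribution of its entries, and put
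$$\hat\lambda(x)=\frac1d\sum_a\lambda_a\psi(ax).$$
The matrix $(\hat\lambda(x+y))_{x,y}$ has eigenvalues $\lambda_a$, with eigenvectors $\psi(a\,\cdot)/\sqrt d$. Its spectral measure at every vertex is therefore $[\lambda]$.

We start from the normalized Kloosterman sums
$$w_a=d^{-1/2}\sum_{x\ne0}\psi(x^{-1}+ax).$$
They satisfy $\hat w(0)=0$ and $\hat w(x)=\pm d^{-1/2}$ for $x\ne0$. We use two published facts. The Weil bound gives $|w_a|\le2$. Katz's equidistribution theorem [11], in Niederreiter's quantitative form [12], gives
$$|[w](\mathcal I)-\sigma(\mathcal I)|\lesssim d^{-1/4}\quad\text{for every interval }\mathcal I.\tag{16}$$
Including $a=0$ changes the left side by only $O(1/d)$. We first move the distribution much closer to $\sigma$ while hardly changing $\hat w$.

**Lemma 2.** *There is $y\in\mathbb R^{\mathbb F}$ such that $\max_x|\hat y(x)-\hat w(x)|$ and $\operatorname{dist}([y],\sigma)$ are both $O(d^{-21/40})$.*

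*Proof.* Put $\eta=C_0d^{-1/10}$. For a large constant $C_0$, we claim that
$$\frac1d\sum_a\big((1-\eta)w_a-t\big)_+\le\int(x-t)_+\,d\sigma\qquad(t\ge0).$$
The left side vanishes if $t\ge2(1-\eta)$. Otherwise, the nonnegative function $(x-t)_+-((1-\eta)x-t)_+$ is at least $\eta$ on $[2-\eta,2]$. Its $\sigma$-integral is thus $\gtrsim\eta^{5/2}$, which exceeds the error from (16). This proves the claim, and the same argument applies to $-w$.

Both means are zero, so $\sigma$ dominates $[(1-\eta)w]$ in the convex order. By Strassen's theorem [13], such a pair admits a martingale coupling. Hence there are distributions with means $(1-\eta)w_a$ whose average is $\sigma$. Sample $y_a\in[-2,2]$ independently from them. Then
$$\frac1d\sum_a\operatorname{Var}y_a=1-(1-\eta)^2(1-1/d)\le3\eta.$$
By Bernstein's inequality and a union bound, with probability tending to one,
$$\max_x|\hat y(x)-(1-\eta)\hat w(x)|\lesssim\sqrt{\eta\log d/d}.$$
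This implies the first estimate.

Let $F_a$ be the distribution function of $y_a$. Then $\int F_a(1-F_a)\,dt\le(\operatorname{Var}y_a)^{1/2}$. Since the mean of $[y]$ is $\sigma$, the Cauchy-Schwarz inequality gives
$$\mathbb E\operatorname{dist}([y],\sigma)\le\int_{-2}^2\Big(d^{-2}\sum_aF_a(1-F_a)\Big)^{1/2}dt\lesssim\eta^{1/4}d^{-1/2}.$$
By Markov's inequality, both estimates hold together with positive probability. ∎

**Lemma 3.** *Let $r_{xy}=\gamma(x+y)$, where $\gamma(0)=0$, $\sum_x\gamma(x)^2=1$, and $\gamma(x)^2\le2/d$. Then all $\nu_i$ equal one measure $\nu_\gamma$. For large $d$ and $1\le k\le d^{1/3}$, we have $|\int U_k\,d\nu_\gamma|\lesssim k/d$. The integral vanishes for $k=1,2$.*

*Proof.* Translation invariance gives the first statement. The last holds because $\nu_\gamma$ has mean 0 and variance 1. By (4), the function $G=\int(z-x)^{-1}d\nu_\gamma$ satisfies, for large $z$,
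$$z=G^{-1}+G+e(G),\qquad e(G)=\frac1G\sum_x\big(\varphi(\gamma(x)^2G^2)-\gamma(x)^2G^2\big).$$
The function $e$ is analytic and $O(1/d)$ on $|G|\le1$. With $z=t+1/t$, the equation becomes
$$(G-t)(1-tG)=tG\,e(G).$$
Let $k\ge3$ and $|t|\le1-1/k$. On the disc $|G-t|\le1/(2k)$, we have $|1-tG|\ge1/k$. Since $k^2=o(d)$, Rouché's theorem gives a unique root in this disc. It is analytic in $t$ and satisfies $|G-t|\lesssim k/d$. For small $t$, uniqueness identifies it with
$$\int\frac{d\nu_\gamma(x)}{t+1/t-x}=\sum_{j\ge0}t^{j+1}\int U_j\,d\nu_\gamma.$$
Cauchy's estimate on $|t|=1-1/k$ finishes the proof. ∎

**Lemma 4.** *If $P$ has degree at most $k$, with $k\ge1$, and $\int P^2d\sigma=1$, then its maximum modulus and total variation on $[-2,2]$ are $O(k^{3/2})$.*

*Proof.* The first bound follows from $|U_j|\le j+1$ and the Cauchy-Schwarz inequality. By Bernstein's inequality for trigonometric polynomials, the $\theta$-derivative of $P(2\cos\theta)$ is $O(k^{5/2})$. So the angles within $1/k$ of $0$ or $\pi$ contribute $O(k^{3/2})$ to the variation.

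Elsewhere, write $P(2\cos\theta)=g(\theta)/\sin\theta$, where $\|g\|_2\lesssim1$ and $\|g'\|_2\lesssim k$. The derivative is at most $|g'|/\sin\theta+|g|/\sin^2\theta$. Its integral over these angles is $O(k^{3/2})$ by the Cauchy-Schwarz inequality. ∎

**The fixed point.** We choose a large constant $A$ below, and then a small constant $c$. Put $K=\lfloor cd^{1/3}\rfloor$ and
$$\Omega=\Big\{q\in\mathbb R^K:\ \Big(\sum_{j\le k}q_j^2\Big)^{1/2}\le\frac{Ak^{3/2}}d\ \text{ for all }k\le K\Big\}.$$
This set is compact and convex. For $q\in\Omega$, Lemma 4 gives $|\sum_jq_jU_j|\lesssim AK^3/d$ on $[-2,2]$, which is at most $1/2$ for small $c$. Thus $\sigma_q=(1+\sum_jq_jU_j)\sigma$ is a probability measure with positive density on $(-2,2)$. The $\sigma$-integral of $U_j$ over any interval is $O(1/j)$. Applying the Cauchy-Schwarz inequality on dyadic blocks, we obtain
$$\operatorname{dist}(\sigma_q,\sigma)\lesssim\sum_j|q_j|/j\lesssim AK/d.$$

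Let the entries of $\lambda=\lambda(q)$ be the quantiles of $\sigma_q$ at levels $(l-\frac12)/d$, $1\le l\le d$. Arrange them in the same order as the entries of the vector $y$ from Lemma 2, with ties broken once and for all. Then $\lambda$ is continuous in $q$, and $\operatorname{dist}([\lambda],\sigma_q)\le4/d$. Because the orders agree,
$$\max_x|\hat\lambda(x)-\hat y(x)|\le\frac1d\sum_a|\lambda_a-y_a|=\operatorname{dist}([\lambda],[y])\lesssim d^{-21/40}.$$
Obtain $\gamma_q$ from $\hat\lambda$ by setting the value at 0 to zero and normalizing the sum of squares to one. By Lemma 2,
$$|\gamma_q(x)|=\big(1+O(d^{-1/40})\big)d^{-1/2}\qquad(x\ne0).\tag{17}$$

Define a continuous map $\Phi:\Omega\to\mathbb R^K$ by
$$\Phi(q)_k=\int U_k\,d\nu_{\gamma_q}+\delta_k,\qquad\delta_k=q_k-\int U_k\,d[\lambda]=\int U_k\,d(\sigma_q-[\lambda]).$$
Each entry of $\lambda$ lies in its own interval of $\sigma_q$-mass $1/d$. Hence $|\int P\,d(\sigma_q-[\lambda])|$ is at most $1/d$ times the total variation of $P$. Lemma 4 and duality give $(\sum_{j\le k}\delta_j^2)^{1/2}\lesssim k^{3/2}/d$. Lemma 3 gives the same bound for the other term of $\Phi$. Neither constant depends on $A$, so we can fix $A$ with $\Phi(\Omega)\subset\Omega$.

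By Brouwer's theorem, $\Phi$ has a fixed point $q$. At this point,
$$\int U_k\,d[\lambda]=\int U_k\,d\nu_{\gamma_q}\qquad(1\le k\le K).\tag{18}$$
The cases $k=1,2$ and Parseval's identity give $\hat\lambda(0)=0$ and $\sum_x\hat\lambda(x)^2=1$. Therefore $\gamma_q=\hat\lambda$.

Take $r_{xy}=\hat\lambda(x+y)$. Its entries satisfy (17). At every vertex, $\mu_i=[\lambda]$ and $\nu_i=\nu_{\gamma_q}$, so (18) gives $\kappa(R)\ge K+1>cd^{1/3}$. The eigenvalues lie in $[-2,2]$, and $\rho\le2$ by (2).

Finally, $\alpha R$ is admissible for $0<\alpha<1/2$. For this model and $0\le s\le1$, expanding (3) gives
$$|u_i-v_i|\le\frac{2(2\alpha)^{K+1}}{1-2\alpha}.$$
The KL distance is at most its symmetrization $(u_i-v_i)^2/(2u_iv_i)$, and $u_i,v_i\ge1$. This proves (8). ∎
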